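# Improper One-Sided Learning of Disjunctions Needs Polynomial Blow-Up If Planted CSPs Are Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Known polynomial-time algorithms for learning a disjunction with exceptions may increase its error rate by a factor polynomial in the number $n$ of attributes. Durgin and Juba asked how much of this blow-up is necessary. We give conditional lower bounds that allow the learner to output any circuit.

If noisy planted CSPs of constant arity are subexponentially hard below the spectral threshold, then every polynomial-time learner has blow-up at least $2^{\log^{1-\epsilon}n}$, for every $\epsilon>0$. If LWE is also nearly exponentially hard, the bound rises to $n^{1/(\log\log n)^{O(1)}}$. Under an exponential planted CSP assumption, which includes one family of linear arity, a learner running in time $n^C$ has blow-up at least $n^{1/C^{O(1)}}$. The same bounds hold for ordinary agnostic learning of disjunctions. We obtain them by constructing encryption schemes in which decryption is a single OR of ciphertext bits.

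**Keywords:** Abductive Learning, Agnostic Learning, Improper Learning, Planted CSP, Hardness of Approximation

## 1. Introduction

We study two tasks in which a disjunction fits the data up to a few exceptions:

(i) In *exception-tolerant abduction* (Juba, 2016; Zhang et al., 2017), some disjunction is often true, and the label is rarely false when it is. One seeks a condition of non-negligible probability with a comparable rate of false positives.

(ii) In *agnostic learning* (Kearns et al., 1994), one seeks a classifier whose total error is comparable to that of the best disjunction.

In both tasks, the *blow-up* is the factor by which the learner's error may exceed that of the disjunction.

Zhang et al. (2017), building on Peleg (2007), achieved blow-up $\tilde O(\sqrt n)$ for the first task. Awasthi et al. (2010) achieved $n^{1/3+\epsilon}$ for the second. Chlamtáč et al. (2023) achieved $\tilde O(n^{1/3})$ for the underlying optimization problem, Red-Blue Set Cover.

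Strong lower bounds are known when the output is restricted. Chlamtáč et al. show that a factor $n^{1/4-\epsilon}$ is hard for Red-Blue Set Cover under the hypergraph dense-versus-random conjecture. Feldman et al. (2012) show that every constant factor is NP-hard when the hypothesis must be a halfspace. Neither result constrains an *improper* learner, which may output any circuit.

For improper learners, Daniely and Shalev-Shwartz (2016) and Daniely and Vardi (2021) show that optimal agnostic learning is hard. Durgin and Juba (2019) show that one-sided learning of conjunctions is hard. In these reductions the advantage of the best formula over a constant shrinks as the exponent of the learner's running time grows. They therefore do not exclude a polynomial-time learner with blow-up 2. Durgin and Juba close by asking how near to optimal the algorithms for disjunctions are, pointing to the bounds of Daniely (2016) for halfspaces as a model.

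**Our results.** We consider distributions on which a monotone disjunction accepts *every* positive example and has false positives with probability at most $\eta$. We show that it is hard to find a circuit having even inverse-polynomial correlation with the label. This gives the following lower bounds for polynomial-time learners, each for infinitely many $n$.

| Assumption (Section 2.2) | Blow-up |
|---|---|
| Subexponential planted CSP, constant arity | $2^{\log^{1-\epsilon}n}$ for every $\epsilon>0$ |
| The same, and nearly exponential LWE | $n^{1/(\log\log n)^{O(1)}}$ |
| Exponential planted CSP, with one family of linear arity | $n^{1/C^{O(1)}}$ in time $n^C$ |

Under the last assumption, the polynomial blow-up of the known algorithms is unavoidable, although we do not determine its exponent. The first bound has the same form as Daniely's strongest bound for halfspaces. His bound uses CSPs of polylogarithmic arity, whereas ours uses constant arity and applies to a much smaller class. We know of no published lower bound for unrestricted hypotheses that forces the blow-up for disjunctions to grow with $n$.

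Our assumptions ask for more than that of Durgin and Juba. In particular, we need hardness close to the spectral threshold.

**Technical overview.** Following Kearns and Valiant (1994), we make the examples ciphertexts and the target a decryption function. Suppose a ciphertext decrypts to 1 when the key, of length $N$, satisfies a width-$w$ DNF determined by that ciphertext. With one attribute per term, decryption is a disjunction over about $N^w$ attributes. If $N^s$ ciphertexts are secure, then a learner needs about $n^{s/w}$ examples. We must make $s/w$ large while keeping the decryption error tiny.

A planted CSP whose planting distribution is $t$-wise uniform offers $s\approx t/2$. Our first step is an unconditional construction of a width-$w$ DNF that separates the uniform distribution almost perfectly from one that is about $2.0001w$-wise uniform. This gives $s/w$ slightly above 1.

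Next, we encrypt a longer key under the current key and repeat, as in the standard self-composition of local generators (see Applebaum, 2016). Both $s$ and $w$ multiply. Interleaved error-correcting layers let us continue indefinitely. Finally, we spend part of the accumulated ratio $s/w$ on reducing the error. The three rows of the table come from three ways of doing this last step.

## 2. Preliminaries

Logarithms are base 2, and $\Sigma_b=\mathbb F_2^b$. A *term* over $z\in\Sigma_b^k$ is a conjunction of conditions $z_v=\omega$, and its *width* is the number of conditions. Two distributions are *$(Z,\delta)$-indistinguishable* if no circuit with $Z$ gates tells them apart with advantage above $\delta$.

### 2.1. Learning Problems

**Definition 1** *An algorithm* abduces disjunctions with blow-up $\alpha(n)$ *if it behaves as follows. It receives $\mu,\rho>0$ and examples $(x,y)\in\{0,1\}^n\times\{0,1\}$ from a distribution for which some disjunction $h^*$ has $\Pr[h^*(x)=1]\ge\mu$ and $\Pr[y=0\mid h^*(x)=1]\le\rho$. With probability $3/4$, it outputs a circuit $h$ such that*

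(i) $\Pr[y=0\mid h(x)=1]\le\alpha\rho$, *and*

(ii) $\Pr[h(x)=1]\ge 1/\mathrm{poly}(n,1/\mu,1/\rho)$.

*It runs in polynomial time if its time is $\mathrm{poly}(n,1/\mu,1/\rho)$.*

*An algorithm* agnostically learns disjunctions with blow-up $\alpha(n)$ *if, with probability $3/4$, it outputs a circuit with error at most $\alpha\cdot\mathrm{OPT}+1/8$. Here $\mathrm{OPT}$ is the least error of a disjunction.*

These requirements are weak, which strengthens our lower bounds. When we say that an abduction algorithm uses time $n^C$, we take $n^C$ to bound the polynomial in (ii) as well.

### 2.2. Planted Constraint Satisfaction Problems

**Definition 2** *A distribution $\mathcal D$ on $\Sigma_b^k$ has* complexity at least $t$ *if every $t-1$ of its coordinates are jointly uniform. The planted instance $\mathcal P_{\mathcal D}(N,M)$ is drawn by choosing a uniform $\sigma\in\Sigma_b^N$ and listing $M$ independent constraints $(I,\sigma_I+z)$. Here $I$ is a uniform $k$-tuple of distinct indices and $z\sim\mathcal D$. The instance is* $(Z,\delta)$-hard *if it is $(Z,\delta)$-indistinguishable from $M$ uniform constraints.*

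**Assumption 3 (Subexponential Planted CSP)** *Fix a full-support distribution $\mathcal D$ on $\Sigma_1^k$ or $\Sigma_3^k$ of complexity at least $t\ge3$, and a positive integer $s<t/2$. Then for some $\gamma>0$ and all large $N$, the instance $\mathcal P_{\mathcal D}(N,N^s)$ is $(2^{N^\gamma},N^{-\gamma})$-hard.*

Full support means that a constant fraction of the constraints are pure noise. Feldman et al. (2015, Conjecture 1.5) conjecture this threshold for Boolean CSPs and polynomial-time algorithms. Our version adds an eight-letter alphabet, subexponential circuits, and vanishing advantage.

As evidence, Kothari et al. (2017) show that sum-of-squares needs degree $\Omega(N/(\Delta^{2/(t-2)}\log\Delta))$ for the corresponding refutation problem with $\Delta N$ constraints, over any constant alphabet. This is $N^{\Omega(1)}$ in our range and linear in $N$ at constant density.

**Assumption 4 (Nearly Exponential LWE)** *There is a constant $A\ge1$ such that, for all large $\lambda$, the following holds for some prime $q\in(\lambda,\lambda^A]$ and some distribution of integer errors $e$ with $|e|<q/8$. For a uniform secret $\mathbf s\in\mathbb F_q^\lambda$, independent samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)$ with uniform $\mathbf a$ are $(2^{\lambda/\log^A\lambda},o(1))$-indistinguishable from uniform samples.*

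This is a quantitative form of the assumption of Regev (2009).

Our last assumption involves a family of noisy codes. For each large multiple $k$ of 300, fix linear codes $V\subset V'\subset\mathbb F_2^k$ of dimensions $k/3$ and $2k/3$, such that $V'$ and $V^\perp$ both have minimum distance above $k/20$. A random pair works: there are at most $2^{0.29k}$ nonzero vectors of weight at most $k/20$, and each lies in either code with probability at most $2\cdot2^{-k/3}$.

Let $\mathcal C_k$ be a uniform word of $V$ with each bit flipped independently with probability $1/200$. It has full support and complexity at least $k/20$.

**Assumption 5 (Exponential Planted CSP)**

(a) *For $\mathcal D$ and $s$ as in Assumption 3 and every sufficiently large integer constant $\Lambda$, the instance $\mathcal P_{\mathcal D}(\Lambda\ell,\Lambda^s\ell)$ is $(2^\ell,o(1))$-hard as $\ell\to\infty$.*

(b) *For some choice of the codes, some $\nu>0$, and every sufficiently large integer constant $\Lambda$, the instance $\mathcal P_{\mathcal C_k}(\Lambda k,\lfloor\Lambda^{\nu k}\rfloor)$ is $(\Lambda^{\nu k},o(1))$-hard as $k\to\infty$.*

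Part (b) is the least studied of our assumptions. Appendix A gives evidence for it.

### 2.3. Explainability and Disjunctive Ciphers

**Definition 6** *A distribution on $\{0,1\}^n\times\{0,1\}$ is* $\eta$-explainable *if $1/3\le\Pr[y=1]\le2/3$ and some monotone disjunction $h^*$ satisfies*
$$\Pr[h^*(x)=0\wedge y=1]=0,\qquad \Pr[h^*(x)=1\wedge y=0]\le\eta .$$
*An* $(\eta(n),T(n))$-weak learner *is given examples from any such distribution. For all large $n$, it runs in time $T$ and, with probability $3/4$, outputs a circuit $h$ with $|\mathbb E[h(x)(2y-1)]|\ge1/T$.*

**Definition 7** *A* disjunctive cipher *specifies, for infinitely many $n$, a random secret state. The state determines a monotone disjunction $h^*$ and a randomized map encrypting a bit as a vector in $\{0,1\}^n$.*

(i) *It has* error $p$ *if, with probability $1-o(1)$ over the state, for both bits $y$, an encryption $x$ of $y$ has $\Pr[h^*(x)\ne y]\le p$.*

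(ii) *It has* security $Z$ *if, for every sequence of $M\le Z$ bits, their independent encryptions under one random state are $(Z,o(1))$-indistinguishable from a distribution depending only on $n$ and $M$.*

## 3. Main Result: Learning Disjunctions With Small Blow-Up Breaks Planted CSPs

**Theorem 8 (Hardness of Approximately Learning Disjunctions)** *No $(\eta,T)$-weak learner exists in any of the following cases.*

(i) *Assumption 3 holds, $\epsilon\in(0,1)$ is any constant, $\eta=2^{-\log^{1-\epsilon}n}$, and $T=n^{\log^\beta n}$ for a suitable $\beta=\beta(\epsilon)>0$.*

(ii) *Assumptions 3 and 4 hold, $\eta=n^{-1/(\log\log n)^B}$ for a suitable constant $B$, and $T$ is any polynomial.*

(iii) *Assumption 5 holds, $C\ge2$ is any constant, $T=n^C$, and $\eta=n^{-1/C^B}$ for a suitable constant $B$ independent of $C$.*

**Corollary 9** *Every polynomial-time algorithm for either task of Definition 1 has, for infinitely many $n$, blow-up at least:*

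- *$2^{\log^{1-\epsilon}n}$ for every $\epsilon>0$, under Assumption 3;*
- *$n^{1/(\log\log n)^{O(1)}}$, under Assumptions 3 and 4;*
- *$n^{1/C^{O(1)}}$ if it uses time $n^C$ with $C\ge2$, under Assumption 5.*

We first describe a general way of building ciphers from smaller gadgets. We then construct the gadgets and choose parameters.

### 3.1. The Reduction

A *gadget* from $\Sigma_b$ to $\Sigma_{b'}$, of arity $k$ and width $w$, assigns two objects to each message $a\in\Sigma_{b'}$: a distribution $\mathcal D_a$ on $\Sigma_b^k$, and a DNF $F_a$ over $\Sigma_b^k$ of width at most $w$. An encryption of $a$ under the key $\sigma\in\Sigma_b^N$ is a constraint
$$(I,c),\qquad c=\sigma_I+z,\quad z\sim\mathcal D_a,$$
with $I$ drawn as in Definition 2.

Decryption will have only imperfect knowledge of the key, given by lists $L_1,\dots,L_N\subseteq\Sigma_b$. A condition $z_v=\omega$ *passes* if $c_v+\omega\in L_{I_v}$. The *decrypted list* consists of the messages $a'$ for which all conditions in some term of $F_{a'}$ pass. Position $i$ is *good* if $L_i=\{\sigma_i\}$, and *bad* otherwise. At a good position, a condition passes exactly when it is true.

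The gadget *takes error $p$ to $p'$* if the following holds for every key, every message $a$, and all lists with at most $pN$ bad positions: a fresh encryption of $a$ has decrypted list $\{a\}$, except with probability at most $p'/2$.

The gadget is *based on* a distribution $\mathcal D$ if the following reduction exists. Any circuit distinguishing the encryptions of $M$ fixed messages under a uniform key from uniform constraints, with advantage $\delta$, yields a distinguisher for $\mathcal P_{\mathcal D}(N,M)$ with advantage $\delta/b$ and $\mathrm{poly}(N,M,k,b)$ additional gates.

Each of our gadgets is based on a full-support distribution of complexity at least some $t\ge3$. Each comes with an integer $s<t/2$, called its *stretch*.

> **Algorithm 1:** The tower of keys
>
> **Input:** Gadgets $\Gamma_1,\dots,\Gamma_r$ with matching alphabets, starting from $\Sigma_3$; lengths $N_0,\dots,N_r$; a message string $\sigma^r$ of length $N_r$.
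>
> 1. Choose independent uniform keys $\sigma^0,\dots,\sigma^{r-1}$ of lengths $N_0,\dots,N_{r-1}$.
> 2. For each $j\ge1$, form *table $j$* by encrypting every symbol of $\sigma^j$ independently under $\sigma^{j-1}$, using $\Gamma_j$.
> 3. Define DNFs over a variable $\tau\in\Sigma_3^{N_0}$. Put $\Phi^0_{i,a}=[\tau_i=a]$. If entry $i$ of table $j$ is $(I,c)$, obtain $\Phi^j_{i,a}$ from the DNF $F_a$ of $\Gamma_j$ by replacing each condition $z_v=\omega$ with $\Phi^{j-1}_{I_v,c_v+\omega}$ and expanding.
>
> **Output:** The DNFs $\Phi^r_{i,a}$.

The output depends only on the tables. Its width is at most the product of the gadget widths.

To pass to disjunctions, fix a bound $W$ on the width and create one attribute for each term over $\tau$ of width at most $W$. When $W\le 8N_0$, the number of such terms is at most
$$\min\{(9N_0)^W,\ (8eN_0/W)^W\}.\tag{1}$$
We pad with zero attributes to reach the desired $n$. Let $x(\Phi)$ be the indicator vector of the terms of $\Phi$. Let $h^*$ be the OR of the attributes whose terms $\sigma^0$ satisfies. Then
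$$h^*(x(\Phi))=\Phi(\sigma^0).\tag{2}$$

Identify the bits 0 and 1 with two symbols of the last alphabet. The *tower cipher* has as its state the keys $\sigma^0,\dots,\sigma^{r-1}$ and tables $1,\dots,r-1$. It encrypts a bit by creating a new entry $i$ of table $r$ and outputting $x(\Phi^r_{i,1})$.

### 3.2. Correctness of The Reduction

Everything in this subsection is unconditional. Define the lists at level $j$ by $L^j_i=\{a:\Phi^j_{i,a}(\sigma^0)=1\}$.

**Lemma 10** *Suppose that each $\Gamma_j$ takes error $p_{j-1}$ to $p_j$.*

(a) *Except with probability $\sum_{j=1}^{r-1}e^{-p_jN_j/6}$ over the keys and tables $1,\dots,r-1$, the positions at level $r$ are bad independently, each with probability at most $p_r$.*

(b) *Suppose that $\Gamma_j$ has key alphabet $\Sigma_{b_{j-1}}$, and that its underlying CSP with $N_{j-1}$ variables and $N_j$ constraints is $(Z',\delta)$-hard. Then the tables are jointly $(Z,\delta\sum_j b_{j-1})$-indistinguishable from uniform tables, even when accompanied by their vectors $x(\Phi^r_{i,a})$. Here $Z'$ is a fixed polynomial in $Z$, $n$, $\sum_jN_j$, and the total size of the gadgets' DNFs.*

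**Proof** By construction, $L^j_i$ is the decrypted list of entry $i$ of table $j$, computed from the lists at level $j-1$. Level 0 has no bad positions.

Condition on the keys and on the tables below $j$, and suppose that at most a $p_{j-1}$ fraction of level $j-1$ is bad. The positions of level $j$ are then bad independently, each with probability at most $p_j/2$. By Chernoff's bound, more than a $p_j$ fraction are bad with probability at most $e^{-p_jN_j/6}$. Induction gives (a).

For (b), replace the tables by uniform ones in the order $1,\dots,r$. Once the tables below $j$ are uniform, $\sigma^{j-1}$ is used only as the key of table $j$. We can therefore hardwire the higher keys and all other tables, and apply the reduction for $\Gamma_j$. The DNFs are computed from the tables by taking unions and pairwise products of sets of at most $n$ terms. ∎

The next lemma is the source of our gain in stretch over width. Its use of duality to produce distributions with matching marginals follows Bogdanov et al. (2016). The damping factor in Step 3 is a device from Sherstov (2012).

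**Lemma 11** *For every $\delta\in(0,1)$ and all sufficiently large $w$, there are $K$, a width-$w$ DNF $F$ over $\Sigma_3^K$, and a full-support distribution $\mathcal D$ of complexity at least $2.0001w$, such that*
$$\Pr_{\mathrm{uniform}}[F=1]\ge1-\delta,\qquad \Pr_{\mathcal D}[F=1]\le\delta .$$

**Proof** Fix $\theta>0$ with $2\theta+4\theta(1+\ln(1/\delta))\le\delta$, and put $u=\lfloor w/10^4\rfloor$.

View $z\in\Sigma_3^{2w}$ as $w$ pairs. Call a pair *empty* if neither symbol is 0, and *double* if both are. Let $e(z)$ and $d(z)$ count the empty and the double pairs. The function $G=[e(z)=0]$ is a DNF of width $w$, whose terms each select one zero from every pair. Its uniform probability is $g=(15/64)^w$.

Given that $G$ is true, $d(z)$ has distribution $\mathrm{Bin}(w,1/15)$. Given that one particular term is true, it has distribution $\mathrm{Bin}(w,1/8)$. We exploit this discrepancy.

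*Step 1: a function of the number of doubles.* Let $Y\sim\mathrm{Bin}(w,1/8)$, and let $P$ be a polynomial of degree at most $u$. Then $P(Y)$ has degree at most $3u$ in $3w$ uniform bits. A degree-$D$ function of uniform bits satisfies $\|f\|_2\le e^D\|f\|_1$ (O'Donnell, 2014, Theorem 9.22). Hoeffding's inequality gives $\Pr[Y\le w/10]\le e^{-w/800}$. By Cauchy–Schwarz, for large $w$,
$$\big|\mathbb E\big[P(Y)\mathbf 1[Y\le w/10]\big]\big|\le e^{3u-w/1600}\,\mathbb E|P(Y)|\le\theta\,\mathbb E|P(Y)| .$$
By Hahn–Banach, this functional of $P$ is represented by a function of $Y$ bounded by $\theta$. Subtracting that function from the indicator gives $\phi:\{0,\dots,w\}\to\mathbb R$ with
$$|\phi(i)-\mathbf 1[i\le w/10]|\le\theta,\qquad \mathbb E[\phi(Y)P(Y)]=0\quad\text{whenever }\deg P\le u.\tag{3}$$

*Step 2: extension beyond $G$.* Define
$$\psi_0(z)=(-15/49)^{e(z)}\;\mathbb E\big[\phi\big(d(z)+\mathrm{Bin}(e(z),1/15)\big)\big].$$
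We claim that, under the uniform distribution, $\psi_0$ is orthogonal to every function $f$ of at most $w+u$ coordinates. Since $\psi_0$ depends only on which symbols are zero, it suffices to take $f=\prod_{v\in J}[z_v=0]$ with $|J|\le w+u$.

Let $z'$ consist of independent uniform nonempty pairs. For $R\subseteq[w]$, obtain $z^R$ by replacing the pairs in $R$ with independent uniform empty pairs. A uniform $z$ has $R$ as its set of empty pairs with probability $g(49/15)^{|R|}$, and is then distributed as $z^R$. Moreover, $d(z')-d(z^R)$ is $\mathrm{Bin}(|R|,1/15)$ and is independent of $z^R$. Hence
$$\mathbb E[\psi_0f]=g\;\mathbb E\Big[\phi(d(z'))\sum_{R\subseteq[w]}(-1)^{|R|}f(z^R)\Big].$$
If $J$ misses some pair, the alternating sum vanishes.

Otherwise only $R=\emptyset$ contributes, and $f=1$ implies $G=1$. The right side is then $\mathbb E[\phi(d(z))f(z)]$ for uniform $z$. Select one coordinate of $J$ in each pair, and condition on these being zero. Now $d(z)$ counts the zeros among the other $w$ coordinates, so it is distributed as $Y$. With $i=|J|-w\le u$, the expectation of $f$ given $Y$ is $\binom Yi/\binom wi$. The claim follows from (3).

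*Step 3: damping.* Choose a constant integer $\Delta$ with $2(30/49)^\Delta\le\theta$, and put
$$\psi(z)=\psi_0(z)\prod_{i=1}^\Delta\big(1-e(z)/i\big).$$
The product is a sum of functions of at most $2\Delta$ coordinates. So $\psi$ is orthogonal to all functions of at most $w+u-2\Delta$ coordinates.

On $G$ we have $\psi=\phi(d(z))$. If $1\le e(z)\le\Delta$, then $\psi=0$. If $e(z)>\Delta$, the product has magnitude $\binom{e(z)-1}{\Delta}\le2^{e(z)}$, so $|\psi|\le2(30/49)^{e(z)}\le\theta$. Thus $-\theta\le\psi\le1+\theta$ everywhere.

*Step 4: doubling the complexity.* Take $L=\lceil\ln(1/\delta)/g\rceil$ blocks $z^{(1)},\dots,z^{(L)}$, and let $F=\bigvee_iG(z^{(i)})$. Its uniform probability is at least $1-\delta$.

Let $\xi$ be the mean-zero random variable with values $1/(2\theta)$ and $-1/(1+2\theta)$. It is positive with probability at most $2\theta$. For both values, $1+\xi\psi$ is a strictly positive density with respect to the uniform distribution. Define $\mathcal D$ by drawing $\xi$ once, and then drawing the blocks independently from this density. The density of $\mathcal D$ is
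$$1+\sum_{Q\subseteq[L],\,|Q|\ge2}\mathbb E[\xi^{|Q|}]\prod_{i\in Q}\psi(z^{(i)}).$$
A function of at most $2(w+u-2\Delta)$ coordinates uses at most $w+u-2\Delta$ coordinates of some block in $Q$. It is therefore orthogonal to every summand. For large $w$, this gives complexity at least $2.0001w$.

Finally, suppose that $\xi$ is negative. The density of a block is at most 2 everywhere, and at most $3\theta$ where $G=1$ and $d(z)\le w/10$. By Hoeffding's inequality, $\Pr[\mathrm{Bin}(w,1/15)>w/10]\le e^{-w/450}$. So each block satisfies $G$ with probability at most $(3\theta+2e^{-w/450})g\le4\theta g$. It follows that $\Pr_{\mathcal D}[F=1]\le2\theta+4\theta gL\le\delta$. ∎

**Claim 12 (Stretching gadget)** *For every $p'\in(0,1)$ there are $p>0$ and a gadget from $\Sigma_3$ to $\Sigma_3$ that takes error $p$ to $p'$ and whose stretch is $1.00001$ times its width.*

**Proof** Apply Lemma 11 with $\delta=p'/32$ and $w$ a large multiple of $10^5$. Use eight groups of $K$ coordinates, indexed by $\Sigma_3$. In $\mathcal D_a$, the groups are independent, group $a$ is uniform, and the others follow $\mathcal D$. Let $F_a$ apply $F$ to group $a$.

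The distributions $\mathcal D_a$ differ only by permutations of the coordinates, and these preserve uniform constraints. So the gadget is based on $\mathcal D_0$. This distribution has full support and complexity at least $2.0001w$, which permits the stated stretch.

Decryption is correct unless $I$ contains a bad position or $F$ misclassifies a group. This has probability at most $8Kp+8\delta$, which equals $p'/2$ for $p=p'/(32K)$. ∎

**Claim 13 (Correcting gadget)** *Let $\kappa=10^{-6}$, and let $k$ be a sufficiently large multiple of 300. For all $b\ge1$ and $b'\le kb/6$, there is a gadget from $\Sigma_b$ to $\Sigma_{b'}$, based on $\mathcal C_k$, with arity and width $k$ and stretch $k/50$. For every $g\ge200$, it takes error $2^{-g}$ to $2^{-\kappa k\min(b,g)}$.*

**Proof** Choose $\mathrm{Enc}:\Sigma_{b'}\to(V'/V)^b$ so that distinct messages differ in more than $b/4$ places. A greedy choice works, since a ball of radius $b/4$ has at most $2^{b+kb/12}$ points and $2^{kb/3-b-kb/12}\ge2^{kb/6}$.

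View $z\in\Sigma_b^k$ as a $b\times k$ bit matrix. In $\mathcal D_a$, row $i$ is an independent draw from $\mathcal C_k$, shifted by a representative of the coset $\mathrm{Enc}(a)_i$. Different rows use independent bits of the key. Given a challenge instance for one row, we can generate the other rows on the same tuples $I$. A hybrid argument over the $b$ rows thus shows that the gadget is based on $\mathcal C_k$.

Let $\mathcal T_a$ be the set of matrices in which at most $b/8$ rows are at distance above $k/100$ from their prescribed cosets. Hoeffding's inequality and a union bound give
$$\Pr_{\mathcal D_a}[z\notin\mathcal T_a]\le2^be^{-kb/160000}.$$
Suppose $z\in\mathcal T_a$ and $z'\in\mathcal T_{a'}$ with $a\ne a'$. In some row, their cosets differ and both matrices are within $k/100$ of their cosets. So $z$ and $z'$ differ in more than $k/20-2k/100=0.03k$ columns.

Let $F_a$ have a term for each restriction of a matrix in $\mathcal T_a$ to $0.99k$ columns. Suppose that $z\in\mathcal T_a$ and that at most $k/100$ positions of $I$ are bad. Then some term of $F_a$ passes. If a term of another $F_{a'}$ passed, then $z$ would agree with a matrix of $\mathcal T_{a'}$ on $0.98k$ columns, which is impossible.

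More than $k/100$ positions are bad with probability at most $2^k2^{-gk/100}\le2^{-gk/200}$. For $k$ above an absolute constant, the two failure probabilities sum to at most $\frac12\,2^{-\kappa k\min(b,g)}$. ∎

**Claim 14 (The cycle)** *Let $p_*=2^{-200}$. There is a fixed finite sequence of gadgets from $\Sigma_3$ to $\Sigma_3$ that takes error $p_*$, step by step, back to $p_*$. The product $S_*$ of its stretches and the product $W_*$ of its widths satisfy $S_*\ge2W_*$.*

**Proof** Work backward from output error $p_*$, applying Claim 12 until the total ratio of stretch to width is at least 100. The resulting sequence tolerates some constant input error $p>0$. Put in front of it a correcting gadget with $b=b'=3$ and arity $k$ so large that $2^{-3\kappa k}\le p$. This divides the ratio by 50. ∎

We can now repeat the cycle any number of times while relying on only finitely many planting distributions.

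### 3.3. Proof of The Main Theorem

We first relate ciphers to learning. The argument adapts the comparison of explainable and scattered samples in Daniely et al. (2014) and Durgin and Juba (2019).

**Lemma 15** *There is an absolute constant $c_1$ with the following property. Suppose that $T\ge n$ and $\eta\log T\to0$. If some disjunctive cipher has error $\eta^2$ and security $T^{c_1}$, then there is no $(\eta,T)$-weak learner.*

**Proof** Put $m=\lceil T^4\rceil$ and $R=\lceil\log m\rceil$. Draw uniform labels $y_1,\dots,y_m$, and let $x_i$ be the coordinatewise OR of $R$ encryptions of $y_i$. Run the supposed learner for $T$ steps on the uniform distribution over this sample. Accept if it outputs a circuit whose correlation on the sample has magnitude at least $1/T$.

Suppose the state satisfies Definition 7(i). Then $h^*$ misses some positive example with probability at most $m\eta^{2R}=o(1)$. Its expected fraction of false positives is at most $R\eta^2$. By Markov's inequality, that fraction exceeds $\eta$ with probability at most $R\eta=o(1)$. The labels are nearly balanced with high probability. So the sample distribution is $\eta$-explainable with probability $1-o(1)$, and we accept with probability at least $3/4-o(1)$.

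Now replace the ciphertexts by the distribution in Definition 7(ii). The labels become independent of the $x_i$. By Hoeffding's inequality, a fixed circuit passes the test with probability at most $2e^{-m/(2T^2)}$. The learner has at most $2^{T+1}$ possible outputs, so we accept with probability $o(1)$.

Fixing the labels and the coins by averaging gives a distinguisher with constant advantage and size at most $T^{c_1}$. This contradicts security. ∎

**Proof of Theorem 8(i)** Fix a sufficiently large multiple $k$ of 300 with
$$\kappa k\ge\max\{200,\ (W_*^7k)^{1-\epsilon/2}\}.$$
For $j\to\infty$, use the tower cipher consisting of $7j$ cycles followed by $j$ correcting gadgets of arity $k$. The $i$th of these final gadgets has message alphabet $\Sigma_{3(k/6)^i}$. By Claim 13 and induction, its output error is $2^{-(\kappa k)^i}$. The total width and stretch are
$$W=(W_*^7k)^j,\qquad S=(S_*^7k/50)^j\ge2^jW.$$

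Only finitely many planting distributions occur, independently of $j$. Let $\gamma$ satisfy Assumption 3 for all of them. Put $N_0=S^{\lceil2/\gamma\rceil}$ and $N_i=N_{i-1}^{s_i}$, where $s_i$ is the stretch of $\Gamma_i$. Then $N_r=N_0^S$. By (1), we may take $n=(9N_0)^W$, so that $\log n=O(jW)$.

*Error.* Within the cycles, the $p_i$ are bounded below by a constant. After the $i$th final gadget, the length is at least $N_0^{(k/50)^i}$ and the error parameter is at least $2^{-(k/50)^i}$. So the product of length and error parameter is $\Omega(N_0)$ at each of the $O(j)$ levels. By Lemma 10(a) and (2), the cipher has error at most
$$2^{-(\kappa k)^j}\le2^{-W^{1-\epsilon/2}}\le\eta^2$$
for large $j$.

*Security.* Take $Z=N_0^S$. The gadgets have total size $2^{O(W)}$, so Lemma 10(b) needs only $Z'=2^{O(S\log S)}\le2^{N_0^\gamma}$. The total advantage is $O(jW)N_0^{-\gamma}=o(1)$.

Finally, $Z\ge n^{2^{j-1}}$ and $\log n=2^{O(j)}$. Hence $Z\ge n^{c_1\log^\beta n}$ for some constant $\beta>0$ and all large $j$. Apply Lemma 15. ∎

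For part (ii), the tower stores a table of partial inner products with an LWE secret. Vardi (2026) uses related tables to prove hardness of learning juntas. We consult ours through the inner product protocol of Aaronson and Wigderson (2009), which lets us tolerate bad entries.

**Proof of Theorem 8(ii)** Let $j$ be least with $2^j\ge\log^{A+3}\lambda$, and use a tower of $j$ cycles. Its width $U=W_*^j$ and stretch $D=S_*^j$ are polylogarithmic in $\lambda$, and $D\ge2^jU$. Put
$$d=\lceil\lambda/D\rceil,\qquad k=8d\lceil\log q\rceil,\qquad N_0=\lambda^{\lceil3A+2/\gamma\rceil},$$
where $\gamma$ satisfies Assumption 3 for the gadgets of the cycle. Again let $N_i=N_{i-1}^{s_i}$. For large $\lambda$ we have $k<q$.

Pad the secret $\mathbf s$ with zeros and split it into $D$ blocks of length $d$. Let $\mathbf s_i(X)$ be the polynomial of degree below $d$ whose values at $1,\dots,d$ form block $i$. Define $\mathbf a_i(X)$ likewise for $\mathbf a\in\mathbb F_q^\lambda$, and write $\mathbf a(\xi)=(\mathbf a_i(\xi))_{i\le D}$. The polynomial $f_{\mathbf a}=\sum_i\mathbf a_i\mathbf s_i$ has degree below $2d$, and
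$$\langle\mathbf a,\mathbf s\rangle=\sum_{\xi=1}^df_{\mathbf a}(\xi).$$

The top string $\sigma^r$ has an entry for each $(\xi,\mathbf u,v)\in[k]\times\mathbb F_q^D\times\mathbb F_q$. This entry is 1 if $\sum_i\mathbf u_i\mathbf s_i(\xi)=v$, and 0 otherwise. There is room for these entries because $kq^{D+1}\le N_0^D$. The state consists of $\mathbf s$ and the entire tower.

To encrypt $y$, draw $\mathbf a$ and $e$, and compute $c=\langle\mathbf a,\mathbf s\rangle+e+y\lfloor q/2\rfloor$. Call a polynomial $f$ of degree below $2d$ *accepting* if $c-\sum_{\xi\le d}f(\xi)$ is at distance above $q/4$ from 0 modulo $q$. Thus $f_{\mathbf a}$ is accepting exactly when $y=1$. Output $x(\Phi)$, where $\Phi$ is the expansion of
$$\bigvee_{f\text{ accepting}}\ \ \bigvee_{J\subseteq[k],\,|J|=k/2}\ \ \bigwedge_{\xi\in J}\Phi^r_{(\xi,\mathbf a(\xi),f(\xi)),\,1}.$$
Its width is at most $W=kU$. With $n=(9N_0)^W$, we have
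$$\log n=O(\lambda\log^2\lambda/2^j)=O(\lambda/\log^{A+1}\lambda).\tag{4}$$
All tables have at most $n$ entries. Since $q^{2d}\le2^{k/4}$, the vector $x(\Phi)$ can be computed from the tables and $(\mathbf a,c)$ in time $\mathrm{poly}(n)$.

*Error.* Call $\mathbf a$ *safe* if, for every $f$ of degree below $2d$, fewer than $k/4$ of the entries $(\xi,\mathbf a(\xi),f(\xi))$ are bad. Suppose that $\mathbf a$ is safe.

If $y=1$, then $f_{\mathbf a}$ makes $\Phi(\sigma^0)$ true. If $y=0$, every accepting $f$ differs from $f_{\mathbf a}$, and so agrees with it at fewer than $2d\le k/4$ points. Fewer than $k/2$ of the formulas associated with $f$ are then true, and $\Phi(\sigma^0)$ is false.

Given the event of Lemma 10(a), which has probability $1-o(1)$, a fixed $\mathbf a$ is unsafe with probability at most $q^{2d}2^kp_*^{k/4}\le2^{-48k}$. By Markov's inequality, the cipher has error $2^{-2k}$.

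*Security.* Consider circuits of any polynomial size in $n$. Fix $\mathbf s$ and the pairs $(\mathbf a,c)$, and use Lemma 10(b) to replace all tables by uniform ones. Now $\mathbf s$ occurs only in the pairs $(\mathbf a,c)$. By (4) and Assumption 4, these can be replaced by uniform pairs. The result is independent of the messages.

Since $(\log n)/k$ is polylogarithmic in $\lambda$ and $\log\log n=\Theta(\log\lambda)$, we have $2^{-k}\le n^{-1/(\log\log n)^B}$ for some constant $B$. Apply Lemma 15. ∎

**Proof of Theorem 8(iii)** We use the tower cipher consisting of a constant number $j$ of cycles followed by one correcting gadget, with $b=3$, $b'=1$ and arity $k\to\infty$.

We need security $n^{c_1C}$. The key lengths and gadget sizes below are at most $n^2$. It therefore suffices that the underlying CSPs be hard for circuits of size $n^{c_2C}$, for an absolute constant $c_2\ge c_1$.

Let $j$ be the least positive integer with $2^j\ge3c_2C/\nu$. Put $U=W_*^j$ and $S=S_*^j$, so that $\nu S\ge3c_2CU$. Choose an integer $\Lambda\ge22$, above the thresholds in Assumption 5 for the cycle and for $\mathcal C_k$, such that
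$$\Lambda\ge3c_2CU\log\Lambda .$$
The cycle does not depend on $C$, so both $U$ and $\Lambda$ can be taken to be $C^{O(1)}$.

Put $\ell=\Lambda k$ and $N_0=\Lambda\ell$. Through the cycles, set $N_i/\ell=(N_{i-1}/\ell)^{s_i}$. The last key then has length $\Lambda^{S+1}k$. The total width is $W=Uk$. By (1), there are at most $(8e\Lambda^2)^W\le\Lambda^{3W}$ terms, so we take $n=\Lambda^{3Uk}$. Our choices give
$$n^{c_2C}\le2^\ell\qquad\text{and}\qquad n^{c_2C}\le(\Lambda^{S+1})^{\nu k}.$$
By the first inequality, Assumption 5(a) covers every gadget in the cycles. By the second, Assumption 5(b) covers the last gadget. There are constantly many hybrids, so Lemma 10(b) gives security $n^{c_1C}$.

By Lemma 10(a) and Claim 13, the cipher has error $2^{-3\kappa k}$. Moreover,
$$2^{-\kappa k}=n^{-\kappa/(3U\log\Lambda)}\le n^{-1/C^B}$$
for a constant $B$ independent of $C\ge2$. Apply Lemma 15. ∎

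**Proof of Corollary 9** Let $\eta\ge1/n$, and suppose that the blow-up is at most $1/(12\eta)$ for all large $n$. Consider an $\eta$-explainable distribution.

Run an abduction algorithm with $\mu=1/3$ and $\rho=3\eta$. Its output has $\Pr[y=0\mid h(x)=1]\le1/4$, and hence $\mathbb E[h(x)(2y-1)]\ge\Pr[h(x)=1]/2$.

An agnostic learner achieves error at most $1/4$, and hence
$$\mathbb E[h(x)(2y-1)]=\Pr[y=1]-\Pr[h(x)\ne y]\ge1/12 .$$

Either way we obtain an $(\eta,n^{C+1})$-weak learner, where $C$ depends only on the algorithm. This contradicts Theorem 8 for the values of $\eta$ given there. The factor 12 is absorbed by adjusting $\epsilon$ or $B$. ∎

## 4. Directions For Future Work

The exponent in Theorem 8(iii) decreases as the learner is given more time. We have not shown that one exponent works against all polynomial-time learners. It remains possible that blow-up $n^\epsilon$ is achievable in time $n^{\mathrm{poly}(1/\epsilon)}$, in which case our trade-off would have the right form. Our bounds also do not decide whether the nearly linear dependence on the size of the disjunction in Juba et al. (2018) is optimal.

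It would be valuable to weaken the assumptions. The margin in Lemma 11 is small, so we need hardness almost up to $N^{t/2}$ constraints, and the planting distribution is not linear. Can a growing blow-up be derived from random $k$-SAT, noisy XOR, or LWE alone?

## Appendix A. Evidence For Hardness at Linear Arity

A standard low-degree calculation shows that the instances in Assumption 5(b) defeat statistics that inspect few constraints at a time.

**Proposition 16** *Let $\Lambda$ be a sufficiently large constant, $N=\Lambda k$, and $M\le\Lambda^{k/160}$. Let $f$ be a sum of functions of at most $\sqrt\Lambda$ constraints each, with mean 0 and variance 1 on uniform instances. Then its mean on $\mathcal P_{\mathcal C_k}(N,M)$ has magnitude $2^{-\Omega(k)}$.*

**Proof** Write $\hat{\mathcal C}(\chi)=\mathbb E_{z\sim\mathcal C_k}(-1)^{\chi\cdot z}$. This vanishes for $0<|\chi|\le k/20$. Given $\sigma$, one constraint has likelihood ratio $1+\sum_{\chi\ne0}\hat{\mathcal C}(\chi)(-1)^{\chi\cdot(c+\sigma_I)}$. Expanding the product over constraints and applying Cauchy–Schwarz bounds the squared mean of $f$ by
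$$\sum_{1\le j\le\sqrt\Lambda}\binom Mj\,\mathbb E_\tau[H(\tau)^j],\qquad H(\tau)=\sum_{\chi\ne0}\hat{\mathcal C}(\chi)^2\,\mathbb E_I(-1)^{\chi\cdot\tau_I},$$
where $\tau\in\mathbb F_2^N$ is uniform.

The average over $I$ is a polynomial in $\tau$ of degree $|\chi|$. Its $L_2$ norm is $\binom N{|\chi|}^{-1/2}\le\Lambda^{-|\chi|/2}$. By hypercontractivity, its $L_j$ norm is at most $j^{|\chi|/2}$ times larger (O'Donnell, 2014, Theorem 9.21). Hence $\|H\|_j\le2^k\Lambda^{-k/80}$ for $j\le\sqrt\Lambda$. The sum is therefore at most $\sum_{j\ge1}(2^k\Lambda^{-k/160})^j=2^{-\Omega(k)}$. ∎

**Discussion.** Proposition 16 is only evidence, since low-degree bounds do not imply computational hardness in general (Mao, 2026). Assumption 5 is used only in part (iii) of Theorem 8 and the corresponding part of Corollary 9.
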